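# Robust Subspace Correction for Nearly Incompressible Elasticity with Unstable Hexahedral Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $Q_1$–$P_0$ (mean dilatation) hexahedron and its analogues $Q_k$–$Q_{k-1}$ with discontinuous pressure violate the inf–sup condition. We show that their systems can nevertheless be solved in nearly linear time. The setting is a uniformly refined conforming mesh of hexahedral blocks, trilinear or analytically curved, with fixed degree $k$. We construct a subspace correction preconditioner for the pressure whose condition number is bounded independently of the mesh size and of the penalty parameter $\epsilon$. In exact arithmetic its cost for $N$ unknowns is $N$ times a fixed power of $\log(N/\epsilon)$. For parallelepiped blocks the cost is independent of $\epsilon$. We also prove that, for $Q_1$–$P_0$ on a cube, a standard two-level patch method satisfies the local kernel decomposition condition and still fails to converge uniformly.

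*Keywords*: Nearly singular problems; subspace corrections; spurious pressure modes; nested dissection.

AMS Subject Classification: 65N22, 65N30, 65N55, 74B05

## 1. Introduction

This paper concerns the following nearly singular system of three-dimensional linear elasticity: Find $u\in V$ such that

$$(\Pi\operatorname{div}u,\Pi\operatorname{div}v)+\epsilon\,a(u,v)=\epsilon f(v),\quad\forall v\in V.\tag{1.1}$$

Here $V$ consists of continuous $Q_k$ displacements on a hexahedral mesh, $\Pi$ is the $L^2$ projection onto discontinuous $Q_{k-1}$ functions, and $a$ is the shear energy. The parameter is $\epsilon=(1-2\nu)/(2\nu)\in(0,1]$, where $\nu$ is the Poisson ratio. For $k=1$ this is the mean dilatation or B-bar element (Refs. 14 and 10), a standard choice in engineering computations.

Lee, Wu, Xu and Zikatanov (Ref. 13) proved that subspace correction converges uniformly in $\epsilon$ under their assumption **(A1)**: the kernel of the singular part is the sum of its intersections with the subspaces. They named linear elasticity as a next goal. Methods that are uniform in both $\epsilon$ and the mesh size $h$ are known for inf–sup stable pairs (Refs. 18, 12 and 3), and recent work continues to build on local kernel decompositions (Refs. 1, 2 and 4).

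The pairs in (1.1) are not stable (Refs. 17 and 16). For example, let $k=1$ and take a Cartesian grid with clamped boundary and cell indices $x$. Then every pressure

$$p(x)=(-1)^{x_2+x_3}g(x_1)\tag{1.2}$$

is orthogonal to $\operatorname{div}V$. On a general mesh these modes are perturbed by the geometry and coupled across block interfaces. Stabilization removes them and permits fast solvers (Ref. 19), but it changes the discrete solution. For (1.1) itself, mass matrix preconditioning guarantees only $O(\epsilon^{-1/2})$ iterations, and nested dissection costs $O(N^2)$. We know of no earlier method with a proved uniform rate and nearly linear cost on general block-structured meshes.

Our main result, Theorem 6.1, provides such a method. Fix $k$ and a conforming mesh of analytic hexahedral blocks, refine it uniformly, and put $L=\log(N/\epsilon)$. After a setup of $O(NL^c)$ operations, the error in the mixed form of (1.1) is reduced by a factor $\delta$ in $O(\log(2/\delta))$ iterations, uniformly in $h$ and $\epsilon$. Each iteration costs $O(NL+N^{2/3}L^c)$ operations. The exponent $c$ is absolute but large, so the complexity bound is of asymptotic interest.

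The method rests on two observations. First, on each block the modes (1.2) and all their perturbations lie exponentially close to a sum of three spaces, each very coarse in one direction. Modulo this sum, the curved operator is equivalent to one with constant coefficients. Second, the sum is essentially two-dimensional, so nested dissection on it costs about $N$ operations. The spurious modes therefore never have to be identified, whatever happens at interfaces and irregular edges.

Several ingredients are classical. Modulated coarse grids go back to Hackbusch (Ref. 8), and sums of spaces that are coarse in one variable to Gordon (Ref. 6). The perturbation argument is modeled on operators of constant strength (Ref. 9).

Section 2 fixes the notation. Section 3 shows that (A1) does not give a mesh-independent rate for (1.1). The preconditioner and three assumptions are stated in Sec. 4, and the assumptions are verified in Secs. 5 and 6. Section 7 contains concluding remarks.

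## 2. Notation and Preliminaries

Constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $k$, the block mesh and the boundary conditions. We write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the $L^2$ and $H^1$ norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and product. The triple $(i,j,l)$ is always a permutation of $(1,2,3)$. Operations are counted in exact real arithmetic, and an evaluation of a block map counts as one operation.

### 2.1. *Meshes and elements*

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, divided into finitely many blocks $K=F_K([0,1]^3)$. Each $F_K$ is real analytic near the closed cube and injective on it, with $\det DF_K>0$. Two blocks are disjoint or share a vertex, an edge or a face, on which their parametrizations agree up to a symmetry of the cube. Every conforming mesh of nondegenerate trilinear hexahedra qualifies, whatever its edge valences.

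Let $n=2^J\ge4$ and $h=1/n$. Divide the unit cube into $n^3$ cells, and replace $F_K$ by its piecewise $Q_k$ interpolant at equispaced nodes. For $h\le h_0$ this gives a shape-regular isoparametric mesh with $N\simeq n^3$ unknowns.

The space $V$ consists of the mapped continuous $Q_k$ vector fields that vanish on a fixed nonempty union of boundary block faces. The remaining boundary carries traction conditions. The space $Q$ consists of the mapped discontinuous $Q_{k-1}$ functions. With $e(v)$ the symmetric gradient, put

$$a(u,v)=2(e(u),e(v)),\qquad b(v,q)=(\operatorname{div}v,q).$$

By Korn's inequality, $a(v,v)\simeq\|v\|_1^2$. The constant is uniform for small $h_0$, since interpolation changes $F_K$ by $O(h)$ in $W^{1,\infty}$.

### 2.2. *Reduction to a nearly singular pressure problem*

With $p=\epsilon^{-1}\Pi\operatorname{div}u$, problem (1.1) becomes

$$a(u,v)+b(v,p)=f(v),\qquad b(u,q)-\epsilon(p,q)=0.\tag{2.1}$$

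Its Schur complement is again nearly singular:

$$s(p,p)=s_0(p,p)+\epsilon\|p\|_0^2,\qquad s_0(p,p)=\sup_{v\in V}\frac{b(v,p)^2}{a(v,v)}.\tag{2.2}$$

**Lemma 2.1.** *Let $B_V$ and $B$ be symmetric positive definite, with $\langle B_V^{-1}v,v\rangle\simeq a(v,v)$ and $\langle B^{-1}p,p\rangle\simeq s(p,p)$. Then MINRES for (2.1), preconditioned by $\operatorname{diag}(B_V,B)$, reduces the error in the norm $(a(u,u)+s(p,p))^{1/2}$ by a factor $\delta\in(0,1)$ in $O(\log(2/\delta))$ steps.*

**Proof.** Choose bases, orthonormal for $a$ and $s$, in which $b$ is diagonal. The matrix of (2.1) splits into entries $\pm1$ and blocks $\begin{pmatrix}1&t\\t&t^2-1\end{pmatrix}$ with $0\le t\le1$. Each block has determinant $-1$ and trace $t^2$, so all eigenvalues have modulus in $[1/2,2]$. The standard MINRES estimate applies. □

The BPX preconditioner for the $H^1$ form on the reference blocks provides $B_V$ at cost $O(N)$ (Ref. 15). It remains to construct $B$.

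### 2.3. *Arrays and stencils*

In one dimension, consider the cells $[x,x+1]$, $x\in\mathbb Z$. A pressure is described by its orthonormal Legendre coefficients $p(x)\in\mathbb R^k$. Let $\varphi_{x,0}$ be the hat function at $x$, and let $\varphi_{x,\tau}$, $1\le\tau<k$, be the integrated Legendre bubbles on $[x,x+1]$. Define

$$(Dp)(x)_\tau=\int p\,\varphi_{x,\tau}',\qquad(Ep)(x)_\tau=\int p\,\varphi_{x,\tau}.$$

The transpose $D^t$ maps the coefficients of a displacement to those of its derivative. Both operators are *stencils*, that is, maps $p\mapsto T_0p(x)+T_1p(x-1)$ with fixed matrices. The symbol of such a map is $T(z)=T_0+zT_1$.

In the tensor product bases, a pressure on a block $K$ is an array $p_K:\{0,\dots,n-1\}^3\to\mathbb R^{k^3}$. A displacement component gives an array $v_K$ of the same shape if we omit the coefficients on the faces $x_j=n$. Stencils act on arrays with indices taken modulo $n$, and a subscript gives the direction of action. The letter $R$ denotes a stencil $p\mapsto\sum_{e\in\{0,1\}^3}R^ep(x-e)$ from a finite list depending only on $k$. It may change at each occurrence. Put

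$$G_i=D_iE_jE_l,\qquad\|\nabla w\|^2=\sum_j\|D_j^tw\|^2.$$

An array $w$ supported in $\{1,\dots,n-1\}^3$ defines a displacement component that vanishes outside $K$. For such $w$ and for all $p$,

$$\|w\|_1^2\simeq h\|\nabla w\|^2,\qquad h\|w\|\lesssim\|\nabla w\|\lesssim\|w\|,\qquad\|p\|_{0,K}^2\simeq h^3\|p_K\|^2.\tag{2.3}$$

## 3. Failure of a Local Kernel Decomposition

Let $k=1$, and let $\Omega$ be the unit cube with its Cartesian grid and clamped boundary. Let $V_0$ be the trilinear space on the grid of size $2h$. Fix $d\ge3$, and let $V_1,V_2,\dots$ be the subspaces of $V$ supported in the cubes of $d^3$ cells.

**Proposition 3.1.** *This decomposition satisfies* (A1). *However, successive subspace correction for (1.1) with exact solves has an error operator $\mathcal E$ with $\|\mathcal E\|^2\ge1-C(\epsilon+h^2)$ in the energy norm.*

**Proof.** Identify the components of $v$ with their generating polynomials, which have degree at most $n-2$ in each $z_i$. Up to scaling, the cell means of $\operatorname{div}v$ are the coefficients of

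$$\mathfrak dv=\sum_i(1-z_i)(1+z_j)(1+z_l)v_i.$$

Up to a factor $h$, the energy is equivalent to $|||v|||^2=\|\mathfrak dv\|^2+\epsilon\|\nabla v\|^2$.

If $\mathfrak dv=0$, setting $z_i=-1$ shows that $v_i=(1+z_i)w_i$, and then $\sum_i(1-z_i)w_i=0$. Compare monomials in the variables $1-z_i$. It follows that $v$ is a sum of fields

$$\psi\,\big[(1+z_i)(1-z_j)e_i-(1-z_i)(1+z_j)e_j\big]\tag{3.1}$$

that obey the same degree bounds. Each monomial of $\psi$ gives a kernel element supported in $3\times3\times2$ cells. This proves (A1).

For the rate we may assume $h$ small. Fix $0\neq\phi\in C_c^\infty(\Omega)$ and put $\omega(x)=(-1)^{x_2+x_3}$. Let $v$ be the field (3.1) with $(i,j)=(2,3)$ and with coefficients $\psi(x)=n\,\omega(x)\phi(hx)$. Then $|v|\lesssim1$ and $v_2=\omega\,(2\partial_2\phi+O(h))$. Hence $|||v|||^2\lesssim\epsilon n^3$, and the functional

$$\lambda(w)=\sum_x\omega(x)\,\partial_2\phi(hx)\,w_2(x)$$

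satisfies $|\lambda(v)|\gtrsim n^3$.

Let $w$ belong to a patch space, translated to the origin. Then $\partial_{z_3}(\mathfrak dw)(1,-1,-1)=4w_2(1,-1,-1)$. Freezing $\partial_2\phi$ on the patch therefore gives $|\lambda(w)|\lesssim\|\mathfrak dw\|+h\|\nabla w\|$. On a coarse hat function, $\lambda$ is a sum of second differences of $\partial_2\phi$, so it is $O(h^2)$. Thus $|\lambda(w)|\lesssim hn^{3/2}\|\nabla w\|$ on $V_0$. Every decomposition $v=\sum_mv^m$ with $v^m\in V_m$ consequently satisfies

$$n^6\lesssim\lambda(v)^2\lesssim n^3(1+h^2/\epsilon)\sum_m|||v^m|||^2.$$

Equivalently, $\sum_m|||v^m|||^2\gtrsim|||v|||^2/(\epsilon+h^2)$.

Now use the energy product, with orthogonal projections $P_m$ onto $V_m$. By Ref. 22, $\|\mathcal E\|^2=1-1/\kappa$, where

$$\kappa=\sup_{\|v\|=1}\ \inf_{\sum v^m=v}\sum_m\Big\|P_m\sum_{r\ge m}v^r\Big\|^2.$$

Since $\sum_m(P_m\sum_{r\ge m}v^r,v^m)\ge\frac12\sum_m\|v^m\|^2$, the last sum is at least $\frac14\sum_m\|v^m\|^2$. Hence $\kappa\gtrsim1/(\epsilon+h^2)$. □

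## 4. Abstract Convergence Analysis

### 4.1. *The space decomposition*

For $m\ge1$, let $N_m$ be the space of sequences on $\{0,\dots,n-1\}$ that

- vanish at the first $m$ and the last $m$ points, and
- are orthogonal to $x^r$ and $(-1)^xx^r$ for $0\le r<m$.

For $m\le0$ put $N_m=\mathbb R^n$. For $m\geq1$ the codimension of $N_m$ is at most $4m$. Spaces of scalar sequences, and operators on them, are applied componentwise to vector sequences.

We group the $n$-th roots of unity into *bands*. The points $1$ and $-1$ form one band each. For any other $z$, let $z_*$ be the nearer of $\pm1$, with $z_*=1$ in case of a tie. Two such points share a band if they have the same $z_*$ and the same $\lfloor\log_2|z-z_*|\rfloor$. There are at most $2J$ bands. Their Fourier projections $\Delta$ are real, because each band is closed under conjugation.

For a subspace $X\subset\mathbb R^n$, put $\operatorname{hull}X=\sum_\Delta\Delta X$. This space contains $X$, and the orthogonal projection onto it commutes with every $\Delta$. Define

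$$H_m=\operatorname{hull}(N_m^\perp).$$

Then $\phi\in H_m^\perp$ if and only if $\Delta\phi\in N_m$ for all $\Delta$.

Fix an integer $M\ge4$, to be chosen in (5.9). Put $H=H_M$, so that $\dim H\le8MJ$. Let $\zeta$ be the orthogonal projection onto $H^\perp$, and let $Z=\zeta\otimes\zeta\otimes\zeta$. The coarse space is

$$W=\{p\in Q:\ Zp_K=0\text{ for all }K\}.$$

On each block, $W$ is the sum of three spaces, each equal to $H$ in one direction and unrestricted in the other two. The other subspaces are the ranges of $Z$ on the individual blocks. On them we use the constant coefficient form

$$|q|_*^2=\langle A_*q,q\rangle=\|E_2E_3q\|^2+\|E_1E_3q\|^2+\|E_1E_2q\|^2.$$

**Algorithm 4.1.** Given a residual $r\in Q'$ with arrays $r_K$ and a coarse solver $B_0:W'\to W$, return

$$Br=B_0(r|_W)+h^{-3}\sum_KZ(A_*+\epsilon I)^{-1}Zr_K.$$

The inverse of $A_*+\epsilon I$ is applied by the fast Fourier transform.

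### 4.2. *Assumptions and convergence estimate*

**(B1)** For every array $q$ on a block, $|Zq|_*\lesssim|q|_*$ and $s_0(Zq,Zq)\lesssim h^3|Zq|_*^2$.

**(B2)** For every $p\in Q$ and every block, $h^3|Zp_K|_*^2\lesssim s(p,p)$.

**(B3)** $B_0$ is symmetric positive definite, and $\langle B_0^{-1}w,w\rangle\simeq s(w,w)$ on $W$.

Assumption (B2) takes the place of (A1). It says that the kernel and the near kernel of $s_0$ lie in $W$, up to an error that the term $\epsilon\|p\|_0^2$ can absorb.

**Theorem 4.1.** *Under* (B1)–(B3), $\langle B^{-1}p,p\rangle\simeq s(p,p)$ *for all $p\in Q$.*

**Proof.** By the standard identity for additive auxiliary space methods (Ref. 21),

$$\langle B^{-1}p,p\rangle=\min\Big\{\langle B_0^{-1}w,w\rangle+h^3\sum_K\big(|q_K|_*^2+\epsilon\|q_K\|^2\big):\ w\in W,\ p=w+\sum_KZq_K\Big\}.$$

The lower bound follows from (B1), (B3) and the triangle inequality. For the upper bound take $q_K=Zp_K$. The sum over $K$ is $O(s(p,p))$ by (B2) and $\|Zp_K\|\le\|p_K\|$. Then $s(w,w)\lesssim s(p,p)$ by (B1) and the triangle inequality, and (B3) finishes the proof. □

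## 5. Stability Modulo the Coarse Space

In this section we fix a block and drop the subscript $K$.

### 5.1. *One-dimensional identities*

Let $\bar p(x)$ be the entry of $(E_1E_2E_3p)(x)$ with $\tau=(0,0,0)$.

**Lemma 5.1.** (a) *For $T\in\{D,E\}$ we have $\det T(z)=c_T(z-z_T)$, where $c_T\ne0$, $z_D=1$ and $z_E=(-1)^k$. In particular, $|T(z)^{-1}|\lesssim|z-z_T|^{-1}$ for $|z|=1$.*

(b) *In each direction, $I=R_iE_i+R_i'D_i$ for suitable stencils $R_i,R_i'$.*

(c) *Let $\mathcal T=R_iE_jE_l$, where $R_i$ is a stencil in direction $i$. Then*

$$\mathcal Tp=(\mathcal T1)\,\bar p+RG_1p+RG_2p+RG_3p,$$

*where $1$ is the constant pressure.*

**Proof.** The $k-1$ bubble rows of $T(z)$ are independent of $z$ and have full rank. For $D$ their kernel consists of the constants. For $E$ it is spanned by $\ell_k'$, where $\ell_k$ is the Legendre polynomial on $[0,1]$ with $\ell_k(1)=1$. On these vectors the hat row gives $z-1$ and $z-(-1)^k$, respectively. This proves (a).

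Let $\sigma$ equal $(-1)^{kx}\ell_k'$ on cell $x$. On the two cells adjacent to a vertex $x$, the $2k-1$ functionals of $D$ supported there have common kernel $\operatorname{span}\{1\}$. Those of $E$ have common kernel $\operatorname{span}\{\sigma\}$. Hence a functional on these cells that vanishes on $1$ is a stencil applied to $Dp$. One that vanishes on $\sigma$ is a stencil applied to $Ep$.

Put $\alpha(p)=(Ep)(x)_0$, so that $\alpha(1)=1$ and $\alpha(\sigma)=0$. Any functional on the two cells can be written as $\lambda=\lambda(1)\alpha+\lambda'$ with $\lambda'(1)=0$. This proves (b).

For (c), split the three factors of each entry of $\mathcal Tp$ in this way and multiply out. The product containing no $\lambda'$ gives $(\mathcal T1)\bar p$. In directions $j$ and $l$, both $\alpha$ and $\lambda'$ vanish on $\sigma$. Every other product therefore has one factor vanishing on $1$ while the other two vanish on $\sigma$. Such a product factors through one of $G_1,G_2,G_3$. □

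**Lemma 5.2.** *Let $T\in\{D,E\}$.*

(a) *For $m\ge1$ there is a linear map $\phi\mapsto\psi$ from $N_{m+1}$ to $N_m$ with $T^t\psi=\phi$ and $h\|\psi\|\lesssim m^{-1}\|\phi\|$.*

(b) *There is a linear map $f\mapsto f'\in H_{M-1}^\perp$ with $\zeta T^tf=T^tf'$ and $\|f'\|\lesssim\|f\|$.*

**Proof.** (a) The generating polynomial $\phi(z)$ is divisible by $(1-z^2)^{m+1}$. Put

$$\chi=\frac{\phi}{1-z_Tz},\qquad\psi=c_T^{-1}z\operatorname{adj}\big(T(1/z)^t\big)\chi.$$

The matrix $z\operatorname{adj}(T(1/z)^t)$ is a polynomial of degree at most one. Thus $\psi\in N_m$, $T^t\psi=\phi$ and $\|\psi\|\lesssim\|\chi\|$.

Each component $y$ of $z_T^x\chi(x)$ is orthogonal to the polynomials of degree less than $m$, and its differences are, up to sign, entries of $\phi$. Consider the quadratic form

$$\sum_{x=0}^{n-2}(x+1)(n-1-x)\,|y(x+1)-y(x)|^2.$$

Its symmetric operator maps $x^r$ to $r(r+1)x^r$ plus terms of lower degree. Its eigenvectors are therefore the discrete orthogonal polynomials, with eigenvalues $r(r+1)$. Hence $m^2\|\chi\|^2\le\frac{n^2}4\|\phi\|^2$.

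(b) Since $\zeta$ and $T^t$ commute with the band projections, we may assume that $f$ lies in one band. On the bands $\{1\}$ and $\{-1\}$ we have $\zeta=0$ and take $f'=0$. Otherwise, (a) gives $f'\in N_{M-1}$ with $T^tf'=\zeta T^tf$. The transform of $f'$ vanishes at $\pm1$, and $T(z)$ is invertible elsewhere. So $f'$ lies in the same band as $f$, and thus $f'\in H_{M-1}^\perp$.

For $z,z'$ in this band, $|z-z'|\le3|z-z_T|$. Lemma 5.1(a) then gives $|T(z')T(z)^{-1}|\lesssim1$. Fix $z_0$ in the band. The constant matrix $T(z_0)^*$ commutes with $\zeta$, so

$$f'=\big[T(z)^{-*}T(z_0)^*\big]\,\zeta\,\big[T(z_0)^{-*}T(z)^*\big]f.$$

Both Fourier multipliers are bounded. □

### 5.2. *The gradient on a curved block*

Call a function $\gamma$ *admissible* if it is holomorphic on a fixed complex neighborhood of $[0,1]^3$ and bounded there uniformly in $h$. Chebyshev expansion gives a fixed $\rho\in(0,1)$ such that

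$$\gamma=\sum_{r\ge0}\gamma_r,\qquad\|\gamma_r\|_{C^1([0,1]^3)}\lesssim\rho^r,\tag{5.1}$$

where $\gamma_r$ is a polynomial of degree at most $r$ in each variable. As a multiplier of arrays, $\gamma$ means $\gamma(hx)$.

For $x\in\{1,\dots,n-1\}^3$ and $\mu=1,2,3$, define $(\mathcal G_\mu p)(x)_\tau=h^{-2}b(\varphi_{x,\tau}e_\mu,p)$. Let $(c_{\mu i})$ be the cofactor matrix of $DF$.

**Lemma 5.3.** *At these points,*

$$\mathcal G_\mu p=\sum_ic_{\mu i}G_ip+\sum\gamma D_i\mathcal Lp+h\sum\gamma\mathcal Lp+h\sum\gamma RG_ip.\tag{5.2}$$

*The last three sums have boundedly many terms, each $\gamma$ is admissible, and each $\mathcal L$ has the form $hRE_l$ or $h^2R$. These sums are absent if $F$ is affine.*

**Proof.** We let the three step sizes vary independently. For small $t\in\mathbb C^3$, let $\Theta$ be the piecewise $Q_k$ interpolant, on the eight unit cubes of $[-1,1]^3$, of

$$y\mapsto F(\xi_1+t_1y_1,\ \xi_2+t_2y_2,\ \xi_3+t_3y_3).$$

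Put $\Theta_j=t_j^{-1}\partial_{y_j}\Theta$. This is a piecewise polynomial in $y$ whose coefficients are holomorphic in $(\xi,t)$, including at $t_j=0$. If $t_m=0$, then $\Theta_j$ is independent of $y_m$. For $m=j$ this holds because interpolation reproduces linear functions of $y_j$.

For cyclic $(i,j,l)$ put $C_i=\Theta_j\times\Theta_l$. A change of variables gives

$$(\mathcal G_\mu p)(x)_\tau=\sum_i\int p(x+y)\,(C_i)_\mu\,\partial_{y_i}\varphi_{0,\tau}\,dy,\qquad\xi=hx,\quad t=(h,h,h).$$

Taking divided differences between $t_m=0$ and $t_m=h$, we obtain

$$C_i=\sum_{S\subset\{1,2,3\}}h^{|S|}C_{i,S}.$$

Here $C_{i,S}$ has admissible coefficients and depends on $y$ only through the $y_m$ with $m\in S$. Moreover, $(C_{i,\emptyset})_\mu=c_{\mu i}$.

Expand $C_{i,S}$ in a fixed tensor basis in $y$. The remainder $\mathcal G_\mu p-\sum_ic_{\mu i}G_ip$ becomes a sum of terms $\gamma\,\mathcal Tp$, where $\mathcal T$ is one of

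$$hD_iR_jE_l,\quad h^2D_iR_jR_l,\quad hR_iE_jE_l,\quad h^2R_iR_jE_l,\quad h^3R_iR_jR_l.$$

The remainder vanishes for $p=1$, by the divergence theorem and $D1=0$. We may therefore replace every $\mathcal Tp$ by $\mathcal Tp-(\mathcal T1)\bar p$. The first two kinds of terms are unchanged and have the form $D_i\mathcal Lp$. The third becomes a sum of terms $hRG_{i'}p$ by Lemma 5.1(c). The last two become sums of terms $h\mathcal Lp$, because $\bar p$ is an entry of $E_1E_2E_3p$. If $F$ is affine, $C_i$ is constant and there is no remainder. □

### 5.3. *Estimates in quotient seminorms*

Put $\mathcal N_m=N_m\otimes N_m\otimes N_m$ and

$$[f]_m=\sup\{\langle f,\phi\rangle:\ \phi\in\mathcal N_m,\ \|\phi\|\le1\}.$$

These seminorms decrease with $m$. A shift by one point maps $N_{m+1}$ into $N_m$, and multiplication by a polynomial of degree $r$ maps $N_m$ into $N_{m-r}$. Together with Lemma 5.2(a), this gives

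$$[Rf]_{m+1}\lesssim[f]_m,\qquad[\gamma_rf]_m\lesssim\rho^r[f]_{m-r},\qquad h[f]_{m+1}\lesssim m^{-1}[T_jf]_m.\tag{5.3}$$

The last inequality holds for $m\ge1$ and $T\in\{D,E\}$.

For a pressure $p$ define

$$X_m=\sum_i[G_ip]_m,\qquad Y_m=h\sum_l[E_lp]_m+h^2[p]_m,\qquad g=\max_\mu\sup_w\frac{\langle\mathcal G_\mu p,w\rangle}{\|\nabla w\|},$$

where $w$ is supported in $\{1,\dots,n-1\}^3$. By (2.3),

$$h^3g^2\lesssim s_0(p,p).\tag{5.4}$$

The next lemma is the key estimate. Put $\theta=\sqrt\rho$.

**Lemma 5.4.** *For $m\ge1$ and $w\in\mathcal N_m$,*

$$X_m\lesssim g+\theta^m\|p\|,\qquad|\langle G_ip,w\rangle|\lesssim\big(g+\theta^m\|p\|\big)\|\nabla w\|.$$

*The term $\theta^m\|p\|$ can be omitted if $F$ is affine.*

**Proof.** The inverse of the cofactor matrix is admissible. Hence (5.2) gives

$$G_ip=\sum\gamma\,\mathcal G_\mu p+\sum\gamma D_{i'}\mathcal Lp+h\sum\gamma\mathcal Lp+h\sum\gamma RG_{i'}p.\tag{5.5}$$

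By (2.3), $\|\nabla(\gamma w)\|\lesssim\|\gamma\|_{C^1}\|\nabla w\|$. So the first sum, tested with $w\in\mathcal N_1$, is $O(g\|\nabla w\|)$, and hence also $O(g\|w\|)$. This settles the affine case.

By Lemma 5.1(b) and (5.3),

$$h[E_lp]_{m+2}\lesssim h[E_iE_lp]_{m+1}+h[D_iE_lp]_{m+1}\lesssim m^{-1}\big([G_jp]_m+[G_ip]_m\big).$$

Also $h[p]_{m+3}\lesssim[E_lp]_{m+2}$. Therefore

$$Y_{m+3}\lesssim m^{-1}X_m,\qquad m\ge1.\tag{5.6}$$

Each of $[D_{i'}\mathcal Lp]_{m+2}$, $h[\mathcal Lp]_{m+2}$ and $h[RG_{i'}p]_{m+2}$ is $O(Y_m)$. Expanding the coefficients in (5.5) by (5.1), we get

$$X_m\lesssim g+\sum_{r\ge0}\rho^rY_{m-r-2}.$$

Use (5.6) for $r\le m/2-5$, and the trivial bound $Y_{m-r-2}\lesssim\|p\|$ for the other $r$. This gives

$$X_m\le C_1\big(g+\theta^m\|p\|\big)+\frac{C_1}m\sum_{0\le r\le m/2-5}\rho^rX_{m-r-5}.\tag{5.7}$$

Put $C_2=\sum_{r\ge0}\rho^r\theta^{-r-5}<\infty$. Choose $A\ge2C_1$ so large that $X_m\le A\theta^m\|p\|$ for all $m\le2C_1C_2$. For larger $m$, (5.7) and induction give

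$$X_m\le(C_1+AC_1C_2/m)\big(g+\theta^m\|p\|\big)\le A\big(g+\theta^m\|p\|\big).$$

This proves the first estimate. With (5.6) and the trivial bound, it yields

$$X_m+Y_m\lesssim g+\theta^m\|p\|\quad\text{for all }m\in\mathbb Z.\tag{5.8}$$

For the second estimate, test (5.5) with $w\in\mathcal N_m$. The array $D_{i'}^t(\gamma_rw)$ lies in $\mathcal N_{m-r-1}$ and has norm $O(\rho^r\|\nabla w\|)$. The array $h\gamma_rw$ lies in $\mathcal N_{m-r}$ and obeys the same bound. The last three sums therefore contribute at most

$$C\|\nabla w\|\sum_{r\ge0}\rho^r\big(X_{m-r-2}+Y_{m-r-2}\big).$$

Now apply (5.8). □

We choose

$$M=4+\left\lceil\frac{\log(h^{-1}\epsilon^{-1/2})}{\log(1/\theta)}\right\rceil,\qquad\text{or }M=4\text{ if all }F_K\text{ are affine.}\tag{5.9}$$

**Theorem 5.1.** *With this choice,* (B1) *and* (B2) *hold.*

**Proof.** *Assumption* (B1). Apply Lemma 5.2(b) in directions $j$ and $l$. It gives $ZE_j^tE_l^tf=E_j^tE_l^tf'$ with $\|f'\|\lesssim\|f\|$. By duality, $\|E_jE_lZq\|\lesssim\|E_jE_lq\|$, which is the first inequality.

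Next let $q=Zq$. Its transform vanishes whenever some $z_j=\pm1$. Lemma 5.1(a) therefore gives

$$h\|E_lq\|+h^2\|q\|\lesssim|q|_*,$$

and clearly $\|G_iq\|\lesssim|q|_*$. Since $q$ vanishes on four layers of cells along the block boundary, every $v\in V$ satisfies $b(v,q)=h^2\sum_\mu\langle\mathcal G_\mu q,v_\mu\rangle$.

Insert (5.2), and move $D_i$ onto $c_{\mu i}v_\mu$ and $\gamma v_\mu$ in the first two sums. Away from the block boundary, the arrays $D_i^tv_\mu$ and $hv_\mu$ have norm $O(h^{-1/2}\|v\|_1)$. Thus $|b(v,q)|\lesssim h^{3/2}\|v\|_1|q|_*$, which is the second inequality.

*Assumption* (B2). Put $\eta=g+\theta^M\|p\|$, or $\eta=g$ in the affine case. By (5.4) and (5.9), it suffices to prove $|Zp|_*\lesssim\eta$. Lemma 5.1(c) with $R_i=I$ gives

$$|Zp|_*\lesssim\|E_1E_2E_3Zp\|+\sum_i\|G_iZp\|.$$

By Lemma 5.2(b) in all three directions and Lemma 5.4, $\|G_iZp\|\lesssim X_{M-1}\lesssim\eta$. In the same way,

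$$\|E_1E_2E_3Zp\|\lesssim\sup\big\{\langle E_1E_2E_3p,f'\rangle:\ f'\in(H_{M-1}^\perp)^{\otimes3},\ \|f'\|\le1\big\}.$$

By Lemma 5.1(c), this pairing equals $\langle\bar p,f\rangle+O(X_{M-2})$, where $f\in(H_{M-1}^\perp)^{\otimes3}$ is scalar and $\|f\|\lesssim1$.

On each band, $|1-z|$ varies by at most a factor $2$. Grouping the products of bands, we can thus split $f$ orthogonally as $f_1+f_2+f_3$, with $f_i\in\mathcal N_{M-1}$ and

$$|1-z_j|+|1-z_l|\lesssim|1-z_i|\quad\text{on the Fourier support of }f_i.$$

Regard $f_i$ as a displacement array with only the component $\tau=(0,0,0)$. Lemma 5.2(a) gives $w\in\mathcal N_{M-3}$ with $D_i^tw=E_i^tf_i$. Then

$$\langle\bar p,f_i\rangle=\langle G_ip,w\rangle,\qquad\|D_i^tw\|\lesssim\|f_i\|.$$

By Lemma 5.1(a), $|\hat w|\lesssim|\hat f_i|/|1-z_i|$ for $z_i\ne1$, and $\hat w=0$ for $z_i=1$. In directions $j$ and $l$ the array $w$ has only hat components. On these, the symbols of $D_j^t$ and $D_l^t$ have size $|1-z_j|$ and $|1-z_l|$. Hence $\|\nabla w\|\lesssim\|f_i\|$, and Lemma 5.4 gives $|\langle\bar p,f_i\rangle|\lesssim\eta$. □

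## 6. Solution of the Coarse Problem via an Augmented System

The form $s_0$ is nonlocal, so we keep displacement unknowns in the coarse problem. As in Ref. 7 and Sec. 3 of Ref. 13, we work with redundant generating systems.

### 6.1. *The augmented system*

Let $\tilde a$ be the sum of the $H^1$ products of the pull-backs to the reference blocks, so that $\tilde a\simeq a$. By the proof of Lemma 5.3, the contribution of a block to $b(v,p)$ is

$$h^2\sum_{\mu}\sum_x\sum_{e\in\{0,1\}^3}p(x)^t\beta_{\mu,e}(hx)\,v_\mu(x+e),$$

with admissible matrices $\beta_{\mu,e}$. Here $x+e$ is not reduced modulo $n$.

Define $\tilde b$ by replacing each $\beta_{\mu,e}$ with its tensor Chebyshev interpolant of degree $M$. We may take $\rho$ large enough that the interpolation error is $O(\rho^M)$. Then (5.9) gives

$$|b(v,p)-\tilde b(v,p)|\lesssim h^{-1}\rho^M\|v\|_0\|p\|_0\lesssim\sqrt\epsilon\,\|v\|_1\|p\|_0.\tag{6.1}$$

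For affine blocks, $\tilde b=b$ and the outer inequality is trivial.

Let $H'$ be the hull of the span of the sequences $x^r\phi(x)$, with $\phi\in H$ and $0\le r\le M$, and of their cyclic shifts by one point forward. Then $H\subset H'$ and $\dim H'=O(M^2J^2)$. Define $\zeta'$ and $Z'$ from $H'$ as $\zeta$ and $Z$ were defined from $H$. Let $\Phi$ and $\Phi'$ be matrices whose columns are orthonormal bases of $H$ and $H'$, chosen band by band.

The coarse unknowns are the following.

- The vector $\mathbf p$ consists of arrays $\mathbf p_{K,i}$. The pressure $\Lambda_W\mathbf p$ has the arrays $\sum_i\Phi_i\mathbf p_{K,i}$.
- The vector $\mathbf u$ consists of the free displacement coefficients on block boundaries and of arrays $\mathbf u_{K,i}$ for each component. The displacement $\Lambda_U\mathbf u$ has these boundary coefficients. Its coefficients interior to $K$ are taken from $\sum_i\Phi_i'\mathbf u_{K,i}$.

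Let $\widetilde A$ and $\widetilde B$ be the matrices of $\tilde a$ and $\tilde b$. Put

$$\mathcal A=\begin{pmatrix}\Lambda_U^t\widetilde A\Lambda_U+h^3I&\Lambda_U^t\widetilde B^t\Lambda_W\\ \Lambda_W^t\widetilde B\Lambda_U&-\epsilon h^3I\end{pmatrix}.$$

Let $-S_W$ be the Schur complement of $\mathcal A$ on $\mathbf p$, and define $B_0=\Lambda_WS_W^{-1}\Lambda_W^t$.

**Lemma 6.1.** *The operator $B_0$ satisfies* (B3).

**Proof.** The identity

$$I-Z=(I-\zeta_1)+\zeta_1(I-\zeta_2)+\zeta_1\zeta_2(I-\zeta_3)$$

is an orthogonal splitting. Hence the range of $\Lambda_W$ is $W$, and each $w\in W$ has a preimage with $h^3\|\mathbf p\|^2\lesssim\|w\|_0^2$. Likewise, each $u\in V$ with $Z'u_K=0$ for all $K$ has a preimage under $\Lambda_U$ with $h^3\|\mathbf u\|^2\lesssim\|u\|_0^2$.

We have $\langle B_0^{-1}w,w\rangle=\min\{\langle S_W\mathbf p,\mathbf p\rangle:\Lambda_W\mathbf p=w\}$ and

$$\langle S_W\mathbf p,\mathbf p\rangle=\epsilon h^3\|\mathbf p\|^2+\sup_{\mathbf u}\frac{\tilde b(\Lambda_U\mathbf u,w)^2}{\tilde a(\Lambda_U\mathbf u,\Lambda_U\mathbf u)+h^3\|\mathbf u\|^2}.$$

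In view of (6.1), it remains to find, for each $v\in V$, a function $u\in V$ such that

$$Z'u_K=0\ \text{ for all }K,\qquad\|u\|_1\lesssim\|v\|_1,\qquad\tilde b(u,w)=\tilde b(v,w)\ \text{ for all }w\in W.$$

Take $u=v-\sum_KZ'v_K$, where $Z'v_K$ is regarded as a function vanishing outside $K$. The first property is clear. The third follows from the definition of $H'$: it makes each monomial term of $\tilde b(Z'v_K,w)$ vanish when we sum in a direction in which $w$ belongs to $H$.

For the second property, note that the norm of a one-dimensional derivative is equivalent to the norm of the differences of the hat coefficients plus the norm of the bubble coefficients. Since $\zeta'$ is a contraction, it suffices to bound the periodic differences of $\zeta'y$ by the nonperiodic differences of a scalar sequence $y$. As $\zeta'$ annihilates the sequence $x$, we may subtract a multiple of $x$ to make $y(0)=y(n-1)$. This does not increase the norm of the nonperiodic differences. The bound then holds because $\zeta'$ commutes with the bands, on each of which $|1-z|$ varies by at most a factor $2$. □

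### 6.2. *Complexity and the main result*

Put $L=\log(N/\epsilon)$, or $L=\log N$ if all blocks are affine. Then $M+J\lesssim L$, and $d:=\dim H'\lesssim L^4$.

**Lemma 6.2.** *There is an absolute constant $c$ such that, after a setup of $O(n^3L^c)$ operations, each system with matrix $\mathcal A$ can be solved in $O(n^2L^c)$ operations.*

**Proof.** On a block, write

$$\Lambda_U\mathbf u=u_{K,1}+u_{K,2}+u_{K,3}+u_e.$$

Here $u_{K,i}$ collects the contribution of $\mathbf u_{K,i}$ and the coefficients interior to the two faces normal to direction $i$. The part $u_e$ collects the $O(n)$ coefficients on block edges and vertices. Put $p_{K,i}=\Phi_i\mathbf p_{K,i}$. Each $u_{K,i}$ and $p_{K,i}$ is generated by a Kronecker product. Its factor in direction $i$ has $O(d)$ columns, and its other two factors are coordinate maps.

Let $\mathcal A_0$ consist of $\operatorname{diag}(h^3I,-\epsilon h^3I)$ and of the terms of $\mathcal A$ that pair a part $(K,i)$ with the same part $(K,i)$. Its first diagonal block is positive definite, and its second is negative definite. It therefore has an $LDL^t$ factorization in every ordering (Ref. 20).

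The edge unknowns are decoupled in $\mathcal A_0$. Every other unknown has a position in $[0,n]^2$, given by its node in the two uncoarsened directions. For a face unknown, this position is defined up to a symmetry of the square. Fold the square by its symmetry group. After folding, each unit square contains $O(d)$ unknowns, and $\mathcal A_0$ couples only unknowns at distance $O(1)$. Nested dissection (Ref. 5) factors $\mathcal A_0$ in $O(n^3d^3)$ operations, and a subsequent solve costs $O(n^2d^2\log n)$.

It remains to treat $\mathcal A-\mathcal A_0$. The rows and columns of the edge unknowns contribute $O(n)$ rank-one terms, whose vectors have $O(d)$ nonzeros. The other terms pair different directions in one block. On a block, $\tilde a$ and $\tilde b$ are sums of $O(M^3)$ Kronecker products $A^1\otimes A^2\otimes A^3$ of banded matrices of order $O(n)$. Absorbing the coordinate maps, a term that pairs directions $1$ and $2$ has the form

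$$(\Psi^tA^1)\otimes(A^2\Psi')\otimes A^3=\big(I\otimes A^2\Psi'\otimes I\big)\big(\Psi^tA^1\otimes I\otimes A^3\big),$$

where $\Psi$ and $\Psi'$ have $O(d)$ columns. The inner dimension of this product is $O(nd^2)$. The columns of the first factor and the rows of the second have $O(n)$ nonzeros.

Altogether, $\mathcal A=\mathcal A_0+\mathsf X\mathsf Y^t$. The matrices $\mathsf X$ and $\mathsf Y$ have $r=O(nd^2M^3)$ columns, each with $O(n+d)$ nonzeros. The Kronecker structure allows $\mathcal A_0$, $\mathsf X$ and $\mathsf Y$ to be assembled within the setup bound.

Since $\mathcal A$ and $\mathcal A_0$ are invertible, so is $I+\mathsf Y^t\mathcal A_0^{-1}\mathsf X$. Forming and factoring it takes $r$ solves with $\mathcal A_0$ and $O(r^2n+r^3)$ further operations. By the Woodbury formula, a solve with $\mathcal A$ then takes two solves with $\mathcal A_0$ and $O(rn+r^2)$ further operations. This count gives $c=33$. □

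**Theorem 6.1.** *Fix $k\ge1$, a block mesh and boundary conditions as in Sec. 2.1. Let $h\le h_0$ and $0<\epsilon\le1$, and choose $M$ by (5.9). Then the preconditioner of Algorithm 4.1 satisfies*

$$\langle B^{-1}p,p\rangle\simeq s(p,p),\qquad\forall p\in Q,$$

*with constants independent of $h$ and $\epsilon$.*

*After a setup of $O(NL^c)$ operations, preconditioned MINRES for (2.1) reduces the error in the norm $(a(u,u)+s(p,p))^{1/2}$ by a factor $\delta\in(0,1)$ in $O(\log(2/\delta))$ steps. Each step costs $O(NL+N^{2/3}L^c)$ operations. Here $L=\log(N/\epsilon)$ in general, and $L=\log N$ if all blocks are parallelepipeds with affine maps.*

**Proof.** Theorem 5.1 and Lemma 6.1 verify the assumptions of Theorem 4.1. Lemma 2.1 then gives the number of steps.

The bases $\Phi$ and $\Phi'$ are computed in $O(nL^c)$ operations. Each band contains at most $4M$ columns of $\Phi$. Using the fast Fourier transform, $\Phi$, $\Phi^t$ and $\zeta$ can thus be applied to one grid line in $O(n(J+M))$ operations. Hence $Z$, $\Lambda_W$, $\Lambda_W^t$ and $(A_*+\epsilon I)^{-1}$ cost $O(NL)$. Applying $S_W^{-1}$ takes one solve with $\mathcal A$, which is covered by Lemma 6.2. The matrix of (2.1) and the operator $B_V$ cost $O(N)$. □

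## 7. Conclusions

For the $Q_1$–$P_0$ element, a local kernel decomposition exists but does not make the standard two-level method uniformly convergent. A uniform method of nearly linear cost is obtained by requiring stability only modulo an essentially two-dimensional coarse space. This works for $Q_k$–$Q_{k-1}$ elements of every fixed degree on analytic block-structured hexahedral meshes, without an inf–sup condition and without modifying the discretization.

The theorem concerns the algebraic system only, and says nothing about discretization error or rounding. Its power of $L$ is far from practical, and on curved blocks the cost depends polylogarithmically on $1/\epsilon$. Reducing this overhead and treating hexahedral meshes without block structure remain open.
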